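\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\E}{\mathbb E}

\title{NGMRES optimization norms for diffusion problems: rigidity of the dual norm and the critical depth for $\ell^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which optimization norms make nonlinear GMRES (NGMRES) converge when it is applied to the Laplace-preconditioned iteration for $P_1$ finite element discretizations of $-\nabla\cdot(a\nabla u)=f$. Here $a$ is symmetric with $\|a-I\|\le\kappa<1$, so the unaccelerated iteration contracts at rate $\kappa$ on every mesh. In dimension $d\ge2$, the dual norm is, up to scaling, the only inner product norm for which NGMRES converges for every $\kappa<1$, every coefficient and every initial guess. If this is required for just one mesh-independent $\kappa>0$, then on uniform periodic meshes with $d\ge2$ the norms that work are exactly those uniformly equivalent to dual norms with Muckenhoupt $A_2$ weights. No norm with a bounded stencil is among them. For the $\ell^2$ norm on these meshes, the least depth that halves the dual norm of the residual, for all coefficients and almost all initial guesses, is $(1+o(1))\log(1/h)/\arccosh(1/\kappa)$. Below any fixed fraction of this depth, NGMRES in exact arithmetic converges to a nonsolution for an open set of data, which includes a smooth load and the zero initial guess.
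\end{abstract}

\section{Introduction}

Nonlinear GMRES (NGMRES), due to Washio and Oosterlee \cite{WO97}, accelerates a fixed point iteration (FPI) $u\mapsto q(u)$ for an equation $g(u)=0$. With depth $m$, it takes $u_{k+1}$ to be the affine combination of $q(u_k),u_k,\dots,u_{k-m}$ for which the same combination of residuals is smallest. The user must choose the norm in which `smallest' is measured. The traditional choice is the $\ell^2$ norm of the residual vector.

He, Rebholz and Xiao \cite{HRX26} analyze NGMRES for $g:H\to H'$ with the dual norm $\|\cdot\|_{H'}$, extending the Navier--Stokes analysis of \cite{HR26}. Both papers report tests in which $\ell^2$ performs much worse, and similar observations for Anderson acceleration appear in \cite{HaR25}. The dual norm costs an additional elliptic solve. It is therefore natural to ask whether it is only a convenience of the proofs, whether a cheaper norm would do, and whether a larger depth can make up for the wrong norm.

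We answer these questions for the basic elliptic model: $-\nabla\cdot(a\nabla u)=f$ with symmetric $a$ and $\|a-I\|\le\kappa<1$, discretized by $P_1$ elements and iterated with the Laplacian as preconditioner. All optimization norms come from inner products, and arithmetic is exact. The results are as follows.
\begin{enumerate}
\item Each norm has an explicit constant $\Gamma\ge1$ such that NGMRES, at any depth, converges for all coefficients and initial guesses if and only if $\kappa\Gamma<1$. For $d\ge2$, only multiples of the dual norm have $\Gamma=1$. On shape regular meshes, every norm is within a factor $C\Gamma$ of a weighted dual norm (Theorem \ref{thm:rigid}).
\item On uniform periodic meshes with $d\ge2$, a family of norms has bounded $\Gamma$ if and only if it is uniformly equivalent to dual norms with uniformly $A_2$ weights. Such a norm must couple nodes that lie a fixed fraction of the domain apart (Theorem \ref{thm:A2}). Thus diagonal scalings, or a fixed number of Jacobi sweeps, cannot replace the elliptic solve.
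\item For $\ell^2$ on uniform periodic meshes, the failure affects open sets of initial guesses. The least depth that halves $\|g\|_{H'}$ for all coefficients and almost all initial guesses is
\[
m^*(h)=(1+o(1))\,\frac{\log(1/h)}{\arccosh(1/\kappa)} .
\]
For each fixed depth there is a smooth problem on which NGMRES stalls permanently next to its initial guess, on every sufficiently fine mesh (Theorems \ref{thm:stall} and \ref{thm:depth}).
\end{enumerate}
These results depend on the problem differing from its preconditioner in the principal part. The Navier--Stokes Picard iteration is of a different type, and \cite{HR26} suggests that for it $\ell^2$ is acceptable in 2D but not in 3D. For Fourier--Galerkin discretizations we show that, in both dimensions, Picard contracts the $\ell^2$ residual for small data, while NGMRES with $\ell^2$ can fail at a slow flow with a large gradient.

Existing NGMRES theory \cite{He25,GH25,HRX26,Asym27} takes the norm as given. On linear problems NGMRES is the truncated method Orthomin, which converges when the operator is definite in the optimization inner product \cite{EES83}. That the natural function space norms suffice for mesh independence is the theme of operator preconditioning \cite{FMP90,MW11}, and our first two results are a converse for NGMRES. The closest work on $\ell^2$ concerns Schwarz methods. Cai and Zou \cite{CZ02} showed that definiteness can fail in $\ell^2$, and Sarkis and Szyld \cite{SS07} bounded full Euclidean GMRES through norm equivalence. Our upper bound on $m^*$ uses the latter argument. Stalling of restarted GMRES is known for small matrices \cite{Emb03}. To our knowledge, the classification of norms and the matching lower bound on the depth are new. The randomization in Section 3 is modeled on the usual proof of Lorch's theorem that normalized unconditional bases of a Hilbert space are Riesz bases \cite{Lor39}.

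Section 2 fixes the setting. Section 3 classifies the norms, and Section 4 treats $\ell^2$.

\section{Mathematical Preliminaries}

Let $\Omega$ be a connected Lipschitz polytope in $\mathbb R^d$ or the unit torus, with a conforming simplicial mesh. Let $H$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$ (on the torus, taken modulo constants), with norm $\|\nabla u\|$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\varphi_p$ for the hat function of node $p$, and $L:H\to H'$ for the operator $(Lu)(\varphi)=(\nabla u,\nabla\varphi)$.

\begin{assumption}\label{as:mesh}
The mesh is shape regular and neighboring elements have comparable diameters. Every element and every interior face has a vertex not on $\partial\Omega$.
\end{assumption}

This is assumed throughout. In Section 3, $C$ and $c$ are positive constants that depend only on $d$ and the constants of Assumption \ref{as:mesh}. By the \emph{uniform mesh} we mean the torus cut into cubes of side $h=1/n$, with $n\ge4$ a power of two, and each cube cut into the $d!$ Kuhn simplices. Each of these simplices has exactly one edge parallel to each axis, and $L$ is a multiple of the $(2d+1)$-point Laplacian.

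For $0<\kappa<1$, let $\mathcal A_\kappa$ be the set of coefficients $a=I+b$ where $b(x)$ is a symmetric matrix of spectral norm at most $\kappa$. Only element averages of $a$ enter the discrete problem, so we take $a$ piecewise constant. For $f\in H'$ define
\[
g(u)(\varphi)=(a\nabla u,\nabla\varphi)-f(\varphi),\qquad q(u)=u-L^{-1}g(u).
\]

Let $Y$ be the space of piecewise constant vector fields, with coordinates $\sigma_T=|T|^{1/2}\sigma|_T\in\mathbb R^d$, so that $\|\sigma\|^2=\sum_T|\sigma_T|^2$. Let $P$ be the orthogonal projection of $Y$ onto $G=\nabla H$. We identify $r\in H'$ with the field $v\in G$ satisfying $r(\varphi)=(v,\nabla\varphi)$. Then $\|r\|_{H'}=\|v\|$, and
\begin{equation}\label{eq:A}
g(q(u))=(I-A)g(u),\qquad Av:=v+P(bv).
\end{equation}
The operator $A$ is self-adjoint in $H'$ with spectrum in $[1-\kappa,1+\kappa]$.

An \emph{optimization norm} is any inner product norm on $H'$. It has the form $\|v\|_W^2=(v,v)_W=(Wv,v)$, with $W$ symmetric positive definite on $G$. The $\ell^2$ norm is $(\sum_p r(\varphi_p)^2)^{1/2}$.

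\begin{alg}[NGMRES with depth $m$]\label{alg}
Given $u_0$, for $k\ge0$ and $m_k=\min\{k,m\}$:
\begin{enumerate}
\item Minimize $\big\|\alpha_{k+1}g(q(u_k))+\sum_{j=k-m_k}^k\alpha_jg(u_j)\big\|_W$ over real coefficients with sum one.
\item Set $u_{k+1}=\alpha_{k+1}q(u_k)+\sum_{j=k-m_k}^k\alpha_ju_j$.
\end{enumerate}
\end{alg}

By \eqref{eq:A}, the residual $r_{k+1}=g(u_{k+1})$ is the point of least norm in
\begin{equation}\label{eq:space}
r_k+\spn\{Ar_k,\ r_j-r_{j+1}:\ k-m_k\le j<k\}.
\end{equation}

The following quantity governs the analysis:
\begin{equation}\label{eq:Gamma}
\Gamma(W):=\max_{0\ne v\in G}\ \frac{\sum_T|v_T|\,|(Wv)_T|}{(Wv,v)} .
\end{equation}
Clearly $\Gamma(W)\ge1$, $\Gamma(I)=1$ and $\Gamma(W^{-1})=\Gamma(W)$. For a positive piecewise constant weight $\rho$ we set
\[
\|\sigma\|_\rho^2=\sum_T\rho_T|\sigma_T|^2,\qquad
\|v\|_{-1,\rho}=\min_{P\sigma=v}\|\sigma\|_\rho=\sup_{0\ne\varphi\in H}\frac{(v,\nabla\varphi)}{\|\nabla\varphi\|_{1/\rho}} .
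\]
We write $\|P\|_\rho$ for the operator norm of $P$ in $\|\cdot\|_\rho$.

\section{Convergence}

We first reduce convergence to an inequality for $\Gamma$. We then find the structure of norms with bounded $\Gamma$, on general meshes and on uniform ones.

\subsection{Admissible norms on general meshes}

\begin{lemma}\label{lem:crit}
Fix $m\ge0$ and $\kappa\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg} converges to the solution for all $a\in\mathcal A_\kappa$, $f$ and $u_0$.
\item[(b)] $(Av,v)_W>0$ for all $a\in\mathcal A_\kappa$ and $v\ne0$.
\item[(c)] $\kappa\Gamma(W)<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose (b) fails for some $v$. Since $\mathcal A_\kappa$ is convex and contains $I$, some $a\in\mathcal A_\kappa$ gives $(Av,v)_W=0$. If $r_0=v$, then \eqref{eq:space} gives $r_k=v$ for all $k$, so (a) fails. If (b) holds, then by compactness $\|r_{k+1}\|_W\le\min_t\|r_k-tAr_k\|_W\le\theta\|r_k\|_W$ for some $\theta<1$.

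With $z=Wv$ we have
\[
(Av,v)_W=(v,z)+\sum_Tb_Tv_T\cdot z_T\ \ge\ (v,z)-\kappa\sum_T|v_T||z_T| .
\]
Equality holds when $-b_T/\kappa$ is a reflection, or the identity, that takes the direction of $v_T$ to that of $z_T$. Hence (b) and (c) are equivalent.
\end{proof}

\begin{thm}[Rigidity of the dual norm]\label{thm:rigid}
Let $\Gamma=\Gamma(W)$.
\begin{enumerate}
\item[(i)] If $d\ge2$, then $\Gamma=1$ if and only if $\|\cdot\|_W$ is a multiple of $\|\cdot\|_{H'}$.
\item[(ii)] There is a weight $\rho$ such that
\[
(C\Gamma)^{-1}\|v\|_{-1,\rho}\le\|v\|_W\le C\Gamma\|v\|_{-1,\rho}\quad\text{for all }v\in G,\qquad \|P\|_\rho\le C\Gamma^2 .
\]
\item[(iii)] Conversely, suppose $D^{-1}\|\cdot\|_{-1,\rho}\le\|\cdot\|_W\le D\|\cdot\|_{-1,\rho}$ and $\|P\|_\rho\le B$. Then $\Gamma\le BD^2$, and for $a\in\mathcal A_\kappa$ and any depth,
\[
\|g(u_{k+1})\|_W\le\|g(q(u_k))\|_W\le\kappa BD^2\,\|g(u_k)\|_W .
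\]
\end{enumerate}
\end{thm}

\begin{remark}
When $\kappa\Gamma\ge1$, the failing run in Lemma \ref{lem:crit} gives weight zero to $q(u_k)$ and can give weight one to $u_k$. Restarts, adaptive depths, and the coefficient bound assumed in \cite{HRX26} therefore do not prevent it. In the other direction, the proof of the last inequality in (iii) applies to any nonlinear flux $\nabla u+F(x,\nabla u)$ with $F(x,\cdot)$ $\kappa$-Lipschitz. There $g(q(u))=P\sigma$ with $|\sigma_T|\le\kappa|g(u)_T|$.
\end{remark}

\begin{proof}
(i) Let $\Gamma=1$ and fix $T$. For every $v$ with $v_T\ne0$, the vector $(Wv)_T$ is a nonnegative multiple of $v_T$. If $v'_T=0$, applying this to $v+tv'$ for all real $t$ gives $(Wv')_T=0$. So $(Wv)_T$ is a linear function of $v_T$ for which every vector is an eigenvector. Thus $(Wv)_T=c_Tv_T$ for a constant $c_T$.

Let $T$ and $T'$ share a face, and let $p\notin\partial\Omega$ be a vertex of that face. Both $\nabla\varphi_p$ and $W\nabla\varphi_p$ are gradients, so their tangential components are continuous across the face. That of $\nabla\varphi_p$ is nonzero because $d\ge2$. Hence $c_T=c_{T'}$, and $W$ is a multiple of the identity. The converse is clear.

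(ii) For each $T$ let $\gamma_T\in Y$ be supported on $T$, with independent standard Gaussian coordinates. Define
\[
\rho_T=\E\|P\gamma_T\|_W^2=\tr(PWP)_{TT},\qquad \rho^*_T=\E\|P\gamma_T\|_{W^{-1}}^2 ,
\]
where the subscript $TT$ denotes a $d\times d$ diagonal block.

We use the following fact. If $\xi,\eta$ are Gaussian vectors in $\mathbb R^d$, not necessarily centered or independent, then
\begin{equation}\label{eq:gauss}
\E\,|\xi||\eta|\ge c\,(\E|\xi|^2)^{1/2}(\E|\eta|^2)^{1/2}.
\end{equation}
Indeed, a real Gaussian variable $X$ satisfies $|X|\ge c(\E X^2)^{1/2}$ with probability at least $3/4$. This follows from Chebyshev's inequality if its standard deviation is at most $|\E X|/4$, and from the bound on its density otherwise. Apply this to the coordinates of $\xi$ and $\eta$ with the largest second moments. Both events then occur with probability at least $1/2$.

Fix $v\in G$ and $t>0$, and put $\tilde v=v+t\sum_T|v_T|P\gamma_T$. Then $\E\|\tilde v\|_W^2=\|v\|_W^2+t^2\|v\|_\rho^2$ and $\E|\tilde v_T|^2\ge|v_T|^2$. Keeping only the variance due to $\gamma_T$,
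\[
\E|(W\tilde v)_T|^2\ge t^2|v_T|^2\,\|(PWP)_{TT}\|_F^2\ge t^2|v_T|^2\rho_T^2/d .
\]
Insert $\tilde v$ in \eqref{eq:Gamma}, take expectations, and use \eqref{eq:gauss}. This gives
\[
c\,t\,\|v\|_\rho^2\le\Gamma\big(\|v\|_W^2+t^2\|v\|_\rho^2\big).
\]
Choose $t=c/(2\Gamma)$, and repeat the argument for $W^{-1}$, to obtain
\begin{equation}\label{eq:sq}
\|v\|_\rho\le C\Gamma\|v\|_W,\qquad \|z\|_{\rho^*}\le C\Gamma\|z\|_{W^{-1}}\qquad(v,z\in G).
\end{equation}

Next, $\|y\|^2\le\|y\|_W\|y\|_{W^{-1}}$ for $y\in G$. So for a vertex $p\notin\partial\Omega$ of $T$,
\[
(\rho_T\rho_T^*)^{1/2}\ge\E\|P\gamma_T\|^2=\tr P_{TT}\ge\frac{\|\nabla\varphi_p\|_{L^2(T)}^2}{\|\nabla\varphi_p\|^2}\ge c .
\]
For $\sigma\in Y$ and $z\in G$ it follows that $(P\sigma,z)=(\sigma,z)\le C\|\sigma\|_\rho\|z\|_{\rho^*}\le C\Gamma\|\sigma\|_\rho\|z\|_{W^{-1}}$. By duality,
\begin{equation}\label{eq:syn}
\|P\sigma\|_W\le C\Gamma\|\sigma\|_\rho .
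\end{equation}
Since $\|v\|_{-1,\rho}\le\|v\|_\rho$, the bounds \eqref{eq:sq} and \eqref{eq:syn} give all of (ii).

(iii) We have $\|v\|_\rho\le B\|v\|_{-1,\rho}$. Hence $\|P(bv)\|_W\le D\|bv\|_\rho\le\kappa BD^2\|v\|_W$. The residual bound follows from \eqref{eq:A}. The extremal $b$ in the proof of Lemma \ref{lem:crit} gives $\Gamma\le BD^2$.
\end{proof}

\subsection{Admissible norms on uniform meshes}

Consider one optimization norm $W_h$ on each uniform mesh. We call the family \emph{admissible} if Lemma \ref{lem:crit}(a) holds on all these meshes for some $\kappa>0$ independent of $h$. Equivalently, $\sup_h\Gamma(W_h)<\infty$. The Muckenhoupt constant of a weight is
\[
[\rho]_{A_2}=\max_Q\ (\avg_Q\rho)(\avg_Q\rho^{-1}),
\]
where $Q$ runs over the cubes made of grid cells.

\begin{thm}[Classification and nonlocality]\label{thm:A2}
On uniform meshes the following hold.
\begin{enumerate}
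\item[(i)] For $d\ge2$, a family is admissible if and only if it is equivalent, uniformly in $h$, to norms $\|\cdot\|_{-1,\rho_h}$ with $\sup_h[\rho_h]_{A_2}<\infty$.
\item[(ii)] If $\|\cdot\|_W$ is invariant under grid translations, then $\lambda\|\cdot\|_{H'}\le\|\cdot\|_W\le C\Gamma(W)^2\lambda\|\cdot\|_{H'}$ for some $\lambda>0$.
\item[(iii)] Suppose $\|r\|_W^2=\sum M_{pp'}r(\varphi_p)r(\varphi_{p'})$, where $M$ is symmetric and $M_{pp'}=0$ for nodes more than $s$ cells apart. Then $(s+1)h\ge c/\Gamma(W)^2$.
\end{enumerate}
\end{thm}

\begin{remark}
The elliptic solve need not be exact. By Theorem \ref{thm:rigid}(iii), any symmetric preconditioner uniformly spectrally equivalent to $L$ defines an admissible family. Part (iii) shows that no local operation can take its place.
\end{remark}

\begin{proof}
(i) By Theorem \ref{thm:rigid}, it suffices to show that $\|P\|_{\rho_h}$ is bounded exactly when $[\rho_h]_{A_2}$ is. Finitely many coarse meshes may be ignored.

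The $(i,j)$ entry of the block $P_{TT'}$ is $\mathcal K_{ij}(x-y)/d!$. Here $x,y\in(\mathbb Z/n\mathbb Z)^d$ are the initial nodes of the edges of $T$ and $T'$ in directions $i$ and $j$. The kernel $\mathcal K_{ij}$ has the discrete Fourier symbol
\[
\widehat{\mathcal K}_{ij}(\xi)=\frac{(e^{\mathrm i\xi_i}-1)(e^{-\mathrm i\xi_j}-1)}{\sum_l|e^{\mathrm i\xi_l}-1|^2},\qquad\widehat{\mathcal K}_{ij}(0)=0 .
\]
We claim that for $0<|x|_\infty\le n/2$ and any lattice neighbor $x'$ of $x$,
\begin{gather}
|\mathcal K_{ij}(x)|\le C|x|^{-d},\qquad|\mathcal K_{ij}(x')-\mathcal K_{ij}(x)|\le C|x|^{-d-1},\label{eq:CZ}\\
\mathcal K_{11}(x)=c_d\,\frac{|x|^2-dx_1^2}{|x|^{d+2}}+O(|x|^{-d-2}+n^{-d}),\qquad c_d\ne0 .\label{eq:asym}
\end{gather}
To see this, consider a periodic symbol whose derivatives of each order $\alpha$ are $O(|\xi|^{\nu-|\alpha|})$, with $\nu\in\{0,1,2\}$. Split it into smooth dyadic pieces. By integration by parts, the piece at $|\xi|\sim2^{-l}$ has Fourier coefficients $O(2^{-l(d+\nu)}(1+2^{-l}|x|)^{-d-3})$. These sum to $O(|x|^{-d-\nu})$. By Poisson summation, the kernel on the discrete torus is the periodization of the pieces with $2^l\le n$. The omitted pieces and the periodic images each contribute $O(n^{-d-\nu})$. The cases $\nu=0,1$ give \eqref{eq:CZ}. The difference between $\widehat{\mathcal K}_{11}$ and a smooth truncation of $\xi_1^2/|\xi|^2$ is a symbol with $\nu=2$. The inverse transform of that truncation is the main term of \eqref{eq:asym}, up to a rapidly decaying error. This proves the claim.

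We now use the weighted Calder\'on--Zygmund theorem \cite{CF74,AV14}. On a doubling metric measure space, an $L^2$-bounded operator whose kernel has the standard size and smoothness bounds is bounded on $L^2(\rho)$ for every $A_2$ weight $\rho$. Its norm is controlled by $[\rho]_{A_2}$ and the constants in these hypotheses. Apply this to the set of elements, with counting measure and the distance between barycenters. By \eqref{eq:CZ}, a bound on $[\rho]_{A_2}$ gives a bound on $\|P\|_\rho$.

For the converse we use the classical testing argument \cite[Ch.~V]{Ste93}. Let $\|P\|_\rho\le B$. Let $Q$ have a side of $R$ cells, and let $Q'$ be its translate by $10dR$ cells in direction $1$. By \eqref{eq:asym} and $d\ge2$, there are $R_0$ and $c_0>0$ such that, for $R_0\le R\le c_0n$, the kernel $\mathcal K_{11}$ has one sign and size at least $cR^{-d}$ between $Q$ and $Q'$. Applying $P$ to the field $(\rho^{-1}1_Q,0,\dots,0)$ gives
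\[
(\avg_Q\rho^{-1})(\avg_{Q'}\rho)\le CB^2 .
\]
Multiply this by the same inequality with $Q$ and $Q'$ exchanged. Since $(\avg_{Q'}\rho)(\avg_{Q'}\rho^{-1})\ge1$, we get $(\avg_Q\rho)(\avg_Q\rho^{-1})\le CB^4$.

Smaller cubes lie in a cube of side $R_0$, which costs only a constant. For larger cubes, note that if $E$ is a fixed fraction of such a $Q$, then $\avg_E\rho\ge1/\avg_E\rho^{-1}\ge cB^{-4}\avg_Q\rho$. The same holds for $\rho^{-1}$. A chain of boundedly many overlapping cubes then shows that all cubes of side $\lfloor c_0n\rfloor$ have comparable averages. Thus $[\rho]_{A_2}$ is bounded in terms of $B$.

(ii) The weight $\rho$ constructed in Theorem \ref{thm:rigid} is translation invariant. The translates of one Kuhn simplex contain each axis-parallel edge exactly once. Hence $\|v\|_\rho$ is a constant multiple of $\|v\|$ on $G$, and the claim follows from \eqref{eq:sq} and \eqref{eq:syn}.

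(iii) Let $\Gamma=\Gamma(W)$. Condition (b) of Lemma \ref{lem:crit} is linear in $W$, and $\mathcal A_\kappa$ is translation invariant. So averaging $M$ over grid translations does not increase $\Gamma$. Let $\widehat M$ be the symbol of the average, and put $F(\theta)=(1-\cos\theta)\widehat M(\theta,0,\dots,0)$. This is an even trigonometric polynomial of degree at most $s+1$, with $F(0)=0$. By (ii), after scaling, $1\le F\le C\Gamma^4$ at the points $2\pi j/n$, $0<j<n$.

We may assume $(s+1)h\le1/(2\pi)$. Bernstein's inequality then bounds $\|F\|_\infty$ by twice the maximum of $F$ on the grid. It also gives
\[
1\le F(2\pi h)\le\tfrac12(2\pi h)^2\|F''\|_\infty\le Ch^2(s+1)^2\Gamma^4 .\qedhere
\]
\end{proof}

\section{The $\ell^2$ Optimization Norm}

Theorem \ref{thm:A2} shows that $\ell^2$ is not admissible, but the failing initial guesses of Lemma \ref{lem:crit} form a null set. We now show that failure occurs on open sets, and we find the depth needed to make progress. In this section $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the optimization norm and inner product. Distances, adjoints and operator norms refer to them.

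\subsection{Permanent stalling}

The minimization over \eqref{eq:space} can be written as the Orthomin recursion \cite{EES83}. Let $w_k$ be a unit vector along the component of $Ar_k$ orthogonal to $w_{k-m_k},\dots,w_{k-1}$, and set
\begin{equation}\label{eq:orthomin}
s_k=\langle r_k,w_k\rangle,\qquad r_{k+1}=r_k-s_kw_k .
\end{equation}
By induction, $w_{k-m_k},\dots,w_k$ is an orthonormal basis of a space $S_k$ with $Ar_k\in S_k$ and $r_{k+1}\perp S_k$. As long as the recursion is defined, it produces the NGMRES residuals. This is immediate while the $s_k$ are nonzero, and after a zero $s_k$ both sequences are constant. Let $\Pi_k$ be the orthogonal projection onto $S_k$.

The next lemma describes a trap, in which each new direction nearly repeats the one that has just left the window.

\begin{lemma}\label{lem:trap}
Let $k_0\ge m+1$, $r=r_{k_0}$, $S=S_{k_0-1}$ and $\Pi=\Pi_{k_0-1}$, and suppose $|r|<1$. For $0\le j\le m$ put $v_j=w_{k_0-m-1+j}$ and $p_j=|\langle Ar,v_j\rangle|$, and let $v_{-1}=v_m$. Suppose $\Delta>0$ and $0<\mu\le1/4$ satisfy, for all $j$,
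\begin{align}
\dist(Ar,S)&<p_0\Delta/2,\label{T1}\\
\lambda_j:=\dist(Av_{j-1},S)+\Delta\big(|Av_{j-1}|+\|(I-\Pi)A\|+\Delta\|A\|\big)&<\mu p_j,\label{T2}\\
\Delta\big(|A^Tv_j|+\Delta\|A\|\big)&<p_j/2.\label{T3}
\end{align}
Then \eqref{eq:orthomin} is defined for all $k$, $\sum_{k\ge k_0}|s_k|\le\Delta$, and $\dist(Ar_{k+1},S_k)\to0$. Moreover, say that $w_i$ has class $j$ if $i-k_0\equiv j$ modulo $m+1$. For $k\ge k_0$, the basis vectors $w$ and $w'$ of $S_k$ of classes $j$ and $j-1$ satisfy
\begin{equation}\label{eq:persist}
|\langle Ar_{k+1},w\rangle|\ge p_j/2,\qquad\dist(Aw',S_k)\le\lambda_j .
\end{equation}
\end{lemma}

\begin{proof}
The component of $Ar_k$ that defines $w_k$ is
\begin{equation}\label{eq:comp}
\langle Ar_k,w_{k-m-1}\rangle w_{k-m-1}+(I-\Pi_{k-1})Ar_k .
\end{equation}
Put $t_k=\dist(Ar_k,S_{k-1})/|\langle Ar_k,w_{k-m-1}\rangle|$. With a suitable sign of $w_k$, this is the tangent of the angle between $w_k$ and $w_{k-m-1}$. Since $r_k\perp S_{k-1}$ and $|r_k|<1$, each of $|w_k-w_{k-m-1}|$, $\|\Pi_k-\Pi_{k-1}\|$ and $|s_k|$ is at most $t_k$.

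We prove $t_k\le\Delta\,2^{-1-(k-k_0)}$ by induction. For $k=k_0$ this is \eqref{T1}. Suppose it holds up to $k$. Then $\|\Pi_k-\Pi\|\le\Delta$, and every direction of class $j$ produced in steps $k_0,\dots,k$ is within $\Delta$ of $v_j$.

Follow the number $|\langle Ar_i,w\rangle|$, where $w$ is the current direction of class $j$. It starts at $p_j$. By \eqref{eq:comp}, it does not decrease when $w$ is replaced. It changes by at most $|s_i|\,|A^Tw|$ when $r_i$ is updated. So \eqref{T3} gives the first bound in \eqref{eq:persist}. The second follows from
\[
(I-\Pi_k)Aw'=(I-\Pi)Av_{j-1}+(I-\Pi)A(w'-v_{j-1})+(\Pi-\Pi_k)Aw' .
\]
Since $Ar_k\in S_k$, we have $\dist(Ar_{k+1},S_k)=|s_k|\dist(Aw_k,S_k)$. If $w_k$ has class $j-1$, then $w_{k-m}$ has class $j$. Therefore $t_{k+1}\le2t_k\lambda_j/p_j\le t_k/2$, which completes the induction.
\end{proof}

From now on $\tau=\arccosh(1/\kappa)$, and $C,c$ denote positive constants that depend only on $\kappa$ and $d$. On the uniform mesh, consider the data
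\begin{equation}\label{eq:data}
a=\big(1-\kappa\cos(2\pi Kih)\big)I\ \text{ for } ih<x_1<(i+1)h,\qquad f=\sin(2\pi x_1),\qquad u_0=0 .
\end{equation}
Thus $a$ samples a smooth coefficient with $K$ oscillations.

\begin{thm}[Stalling in $\ell^2$]\label{thm:stall}
There is a countable set $\mathcal E\subset(1/2,1)$ such that for each $\kappa\in(0,1)\setminus\mathcal E$ there is a constant $C_0$ with the following property. Let $m\ge0$, let $K$ be a power of two, and suppose
\begin{equation}\label{eq:regime}
K\ge C_0(m+1)e^{m\tau},\qquad n\ge C_0(m+1)^2K .
\end{equation}
Put $\varepsilon=e^{m\tau}/K$, and use the data \eqref{eq:data} and the $\ell^2$ norm.
\begin{enumerate}
\item[(i)] The iterates of Algorithm \ref{alg} converge to a nonsolution, and for all $k$,
\[
\|g(u_k)-g(u_0)\|_{H'}\le C\varepsilon\|g(u_0)\|_{H'}\le\tfrac1{10}\|g(u_0)\|_{H'} .
\]
The same holds for all $(a,f,u_0)$ in an open neighborhood of \eqref{eq:data}, whose size may depend on all the parameters.
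\item[(ii)] Suppose a method works in cycles, each of which replaces $r$ by $\pi(A)r$ with $\deg\pi\le m+1$, $\pi(0)=1$ and $|\pi(A)r|\le|r|$. Then it needs at least $c/\varepsilon$ cycles to halve $\|g\|_{H'}$.
\end{enumerate}
\end{thm}

\begin{remark}
With the dual norm, or with no acceleration at all, the residual on these problems falls by a factor $\kappa$ in each step, and $\kappa$ may be arbitrarily small. For fixed $m$ one can fix $K$, and the stall then occurs on every sufficiently fine mesh. Part (ii) covers restarted GMRES, and NGMRES with any depth rule if it is restarted at least every $m+1$ steps. For fixed $m$ and $K$ proportional to $n$, these methods need at least order $1/h$ iterations.
\end{remark}

\begin{proof}
The constants $C,c$ below do not depend on $C_0$. We take $C_0$ large, so that $(m+1)\varepsilon\le1/C_0$ is small.

\emph{Step 1: an invariant subspace.} Scale the $\ell^2$ norm so that it agrees with $\|\cdot\|=\|\cdot\|_{H'}$ on the lowest Fourier mode. Then
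\begin{equation}\label{eq:equiv}
\|r\|\le|r|\le\sqrt d\,n\|r\|\qquad(r\in H').
\end{equation}
Let $\sigma$ be a mean zero function of the slab index $i$. The field $(\sigma,0,\dots,0)$ lies in $G$, and its nodal residuals are $h^{d-1}(\sigma(i-1)-\sigma(i))$. Thus $|\sigma|=\|\sigma(\cdot+1)-\sigma\|/(2\sin\pi h)$. The initial residual is a multiple of $\cos(2\pi(i+\frac12)h)$. By homogeneity we may assume it has unit norm, and we call it $e_0$.

Let $X$ be the space of products $\psi e_0$, where $\psi$ has period $n/K$ in $i$. Let $X'$ be the subspace in which $\psi$ has mean zero. Elements of $X$ have frequencies $\pm1$ modulo $K$, and so have mean zero. Hence $X$ is invariant, and $A$ acts on it as multiplication by $1-\kappa\cos\theta$, where $\theta=2\pi Kih$.

The splitting $X=\spn\{e_0\}\oplus X'$ is orthogonal in both norms. All frequencies in $X'$ have size at least $K-1$, so $\|\sigma\|\le C|\sigma|/K$ there. The product rule for differences gives $|A\sigma|\le2|\sigma|+CK\|\sigma\|$. Working in $X$ until Step 5, we therefore have
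\begin{equation}\label{eq:Abounds}
\|A|_{X'}\|\le C,\qquad\|A\|\le CK .
\end{equation}

For $1\le j\le m+2$ set
\[
e_j=\frac{\sqrt2\cos(j\theta)\,e_0}{\omega_j},\qquad
\omega_j^2=\frac{\sin^2(\pi(jK+1)h)+\sin^2(\pi(jK-1)h)}{2\sin^2(\pi h)} .
\]
The vectors $e_0,\dots,e_{m+2}$ have disjoint frequencies and are orthonormal. By \eqref{eq:regime},
\begin{equation}\label{eq:omega}
\omega_j=jK\big(1+O(C_0^{-2}(m+1)^{-2})\big).
\end{equation}
In this basis $A$ is tridiagonal:
\begin{gather*}
Ae_0=e_0-\frac{\kappa\omega_1}{\sqrt2}e_1,\qquad
Ae_1=e_1-\frac{\kappa}{\sqrt2\,\omega_1}e_0-\frac{\kappa\omega_2}{2\omega_1}e_2,\\
Ae_j=e_j-\frac{\kappa}{2\omega_j}\big(\omega_{j-1}e_{j-1}+\omega_{j+1}e_{j+1}\big)\qquad(2\le j\le m+1).
\end{gather*}

\emph{Step 2: the first $m+1$ iterations.} Put $\zeta_0=1$ and $\zeta_j=\sqrt2\cosh(j\tau)/\omega_j$ for $j\ge1$. Let $y_k=\sum_{j\le k}\zeta_je_j$ and $Z_k=|y_k|^2$. Since $\kappa\cosh\tau=1$, the formulas above give $\langle Ae_j,y_k\rangle=0$ for $j<k$. By \eqref{eq:omega},
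\begin{equation}\label{eq:zeta}
c/K\le\zeta_j\le C\zeta_{j+1}\quad(1\le j\le m+1),\qquad|y_{m+1}-e_0|\le C\varepsilon .
\end{equation}

We claim that $r_k=y_k/Z_k$ for $k\le m+1$. Suppose this holds up to some $k\le m$. The vectors $r_j-r_{j+1}$, $j<k$, and $Ar_k$ have their last nonzero coordinates at $e_1,\dots,e_{k+1}$, and they are orthogonal to $y_{k+1}$. So \eqref{eq:space} is the set of $v\in\spn\{e_0,\dots,e_{k+1}\}$ with $\langle v,y_{k+1}\rangle=1$. Its point of least norm is $y_{k+1}/Z_{k+1}$, as claimed.

Consequently $|r_k-e_0|\le C\varepsilon$ for $k\le m+1$. Also $S:=S_m=\spn\{Ae_0,\dots,Ae_m\}$, the vector $w_0$ is parallel to $Ae_0$, and
\begin{equation}\label{eq:wj}
w_j=\pm(Z_j/Z_{j+1})^{1/2}\big(e_{j+1}-\zeta_{j+1}y_j/Z_j\big)\qquad(0\le j\le m).
\end{equation}

\emph{Step 3: lower bounds for $p_j$.} Take $k_0=m+1$ in Lemma \ref{lem:trap}, so that $v_j=w_j$ and $r=y_{m+1}/Z_{m+1}$. By \eqref{eq:Abounds} and \eqref{eq:zeta}, $Ay_{m+1}=Ae_0+O(\varepsilon)$. Hence
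\begin{equation}\label{eq:p0}
p_0\ge cK,\qquad\dist(Ar,S)\le C\varepsilon,\qquad\langle Ay_{m+1},y_j\rangle=O(\varepsilon)\quad(1\le j\le m).
\end{equation}

For $l\ge2$ let $\vartheta_l=\tanh\tau\tanh(l\tau)$, so that $\kappa\cosh((l\pm1)\tau)=(1\pm\vartheta_l)\cosh(l\tau)$. For $2\le l\le m+1$,
\begin{equation}\label{eq:pivot}
\frac{\langle Ay_{m+1},e_l\rangle}{\zeta_l}
=1-\frac{1-\vartheta_l}2\,\frac{\omega_l^2}{\omega_{l-1}^2}-\frac{1+\vartheta_l}2\,\frac{\omega_l^2}{\omega_{l+1}^2},
\end{equation}
where the last term is absent if $l=m+1$. Replacing each $\omega_j$ by $j$ gives, in these two cases,
\[
\beta_l=\frac{1+\vartheta_l}2\,\frac{2l+1}{(l+1)^2}-\frac{1-\vartheta_l}2\,\frac{2l-1}{(l-1)^2},\qquad
\beta_l'=1-\frac{1-\vartheta_l}2\,\frac{l^2}{(l-1)^2} .
\]
Each of these numbers is strictly increasing in $\tau$, so it vanishes for at most one $\kappa$. Let $\mathcal E$ be the set of these values of $\kappa$, over all $l\ge2$. If $\kappa\le1/2$ then $\vartheta_l\ge3/4$. In that case $\beta_l'\ge1/2$, and $\beta_l>0$ because
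\[
\frac{(2l-1)(l+1)^2}{(2l+1)(l-1)^2}\le\frac{27}5<7\le\frac{1+\vartheta_l}{1-\vartheta_l} .
\]
Thus $\mathcal E\subset(1/2,1)$.

As $l\to\infty$, we have $l\beta_l\to2\tanh\tau$ and $\beta_l'\to(1+\tanh\tau)/2$. So for $\kappa\notin\mathcal E$, both $|\beta_l|$ and $|\beta_l'|$ are at least $c/l$ for all $l\ge2$. By \eqref{eq:omega}, the quantity \eqref{eq:pivot} has modulus at least $c/(m+1)$. With \eqref{eq:wj} and \eqref{eq:p0}, this yields
\begin{equation}\label{eq:pj}
p_j\ge\zeta_{j+1}\Big(\frac c{m+1}-C\varepsilon\Big)\ge\frac{c\,\zeta_{j+1}}{2(m+1)}\qquad(1\le j\le m).
\end{equation}

\emph{Step 4: the trap.} Take $\mu=1/8$ and $\Delta=C_1\varepsilon/K$. By \eqref{eq:p0}, we can fix $C_1$, independent of $C_0$, so that \eqref{T1} holds. Then $\Delta\|A\|\le C\varepsilon$. Since $Ae_0\in S$, \eqref{eq:Abounds} gives $\|(I-\Pi)A\|\le C$. By \eqref{eq:wj}, $|\langle v_j,e_0\rangle|\le\zeta_{j+1}$, and so $|Av_j|\le CK\zeta_{j+1}$.

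Let $1\le j\le m$. Then $v_{j-1}\in\spn\{e_0,\dots,e_m\}$, so $Av_{j-1}\in S$. Also $v_j\perp Ae_0$, so $|A^Tv_j|\le\|A|_{X'}\|\le C$. By \eqref{eq:zeta}, the left sides of \eqref{T2} and \eqref{T3} are at most $C\varepsilon\zeta_{j+1}$. Both conditions follow from \eqref{eq:pj}, because $(m+1)\varepsilon$ is small. For $j=0$ both left sides are at most $C$, while $p_0\ge cK$.

Lemma \ref{lem:trap} now shows that $r_k$ converges and that $|r_k-e_0|\le C\varepsilon$ for all $k$. Since $g$ is an affine bijection, $u_k$ converges too. With \eqref{eq:equiv}, this proves (i) for the data \eqref{eq:data}.

\emph{Step 5: nearby data.} Regard the same run as taking place in all of $H'$. By \eqref{eq:persist} and $\lambda_j<p_j/8$, there is a small $\Delta'\in(0,\varepsilon)$ for which \eqref{T2} and \eqref{T3} hold in the whole space, with $\mu=1/4$, at every later starting index. At a sufficiently late starting index, \eqref{T1} holds with $\Delta'$ as well. These are strict inequalities that involve finitely many steps of \eqref{eq:orthomin}. Those steps depend continuously on $(a,f,u_0)$. So Lemma \ref{lem:trap} applies to all nearby data, which completes (i).

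\emph{Step 6: proof of (ii).} All residuals lie in $X$ and satisfy $|r|\le1$. Their $X'$ components therefore have dual norm at most $C/K$. Consider a cycle that starts with $\|r-e_0\|\le1/2$, so that the $e_0$ coordinate of $r$ is at least $1/2$. Write
\[
\pi(1-\kappa\cos\theta)=\sum_{j=0}^{m+1}\pi_j\cos(j\theta),\qquad\eta=\Big(\sum_{j\ge1}\pi_j^2\Big)^{1/2}.
\]
The condition $\pi(0)=1$ reads $\sum_j\pi_j\cosh(j\tau)=1$. Hence $|\pi-1|\le Ce^{m\tau}\eta$ on $[1-\kappa,1+\kappa]$. Estimating the $X'$ component of $\pi(A)r$ from below gives
\[
\frac{\eta}{2\sqrt2}-\big(1+Ce^{m\tau}\eta\big)\frac CK\le\frac CK .
\]
Since $\varepsilon$ is small, $\eta\le C/K$, and so $\|\pi(A)r-r\|\le C\varepsilon$. Moving a distance $1/2$ from $e_0$ thus takes at least $c/\varepsilon$ cycles.
\end{proof}

\subsection{The critical depth}

On the uniform mesh, let $m^*(h)$ be the least depth with the following property. For every $a\in\mathcal A_\kappa$, every $f$ and almost every $u_0$, NGMRES with the $\ell^2$ norm produces an iterate with $\|g(u_k)\|_{H'}\le\frac12\|g(u_0)\|_{H'}$. No limit is placed on $k$.

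\begin{thm}[Critical depth]\label{thm:depth}
For every $\kappa\in(0,1)$ and $d\ge1$,
\[
\lim_{h\to0}\frac{m^*(h)}{\log(1/h)}=\frac1{\arccosh(1/\kappa)} .
\]
\end{thm}

\begin{remark}
The two norms differ by a factor of order $1/h$, and $m^*(h)$ is asymptotically the number of Chebyshev steps needed to gain that factor. In the worst case, all of these steps must fit in one window.
\end{remark}

\begin{proof}
For the lower bound, take $\kappa'\le\kappa$ outside $\mathcal E$, with $\tau'=\arccosh(1/\kappa')$, and take $\delta>0$. For large $n$ and every $m\le(1-\delta)\log n/\tau'$, some power of two $K$ satisfies \eqref{eq:regime} for $\kappa'$. Theorem \ref{thm:stall}(i) then gives an open set of failing initial guesses. Let $\delta\to0$ and $\kappa'\to\kappa$.

For the upper bound, fix $a$ and let $N$ be the number of distinct eigenvalues of $A$. For $0\le k<N$, the determinant of $[\langle A^ir_0,A^{j+1}r_0\rangle]_{i,j=0}^k$ is a polynomial in $r_0$. It is nonzero when $r_0$ is a sum of $k+1$ eigenvectors with distinct eigenvalues, because the Krylov space is then invariant. So all these determinants are nonzero for almost every $u_0$.

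For such $u_0$, the GMRES residuals decrease strictly until they vanish. Indeed, if $r_{k+1}=r_k\ne0$, then $r_k\in\spn\{r_0,\dots,A^kr_0\}$ is orthogonal to $Ar_0,\dots,A^{k+1}r_0$, and the determinant is zero. Each nonzero $r_k$ thus has exact degree $k$ in $A$. By induction in \eqref{eq:space}, NGMRES coincides with GMRES for its first $m+1$ steps (see also \cite{GH25}). Comparison with the Chebyshev polynomial of $[1-\kappa,1+\kappa]$, together with \eqref{eq:equiv}, gives
\[
\|r_{m+1}\|_{H'}\le\frac{\sqrt d\,n}{\cosh((m+1)\tau)}\|r_0\|_{H'} .
\]
The factor is at most $1/2$ once $(m+1)\tau\ge\log(4\sqrt d\,n)$.
\end{proof}

\subsection{Incompressible Navier--Stokes equations}

In this subsection only, $H$ is a Fourier--Galerkin space of mean zero, divergence-free fields on $(\mathbb R/2\pi\mathbb Z)^d$, with $d=2$ or $3$. Let $\mathbb P$ be the $L^2$ projection onto $H$, and let $g(u)=-\Delta u+\mathbb P(u\cdot\nabla u)-f$. The Picard map solves $-\Delta q(u)+\mathbb P(u\cdot\nabla q(u))=f$. The $\ell^2$ norm of the Fourier coefficients is the $L^2$ norm $|\cdot|$. Constants are independent of the number of modes.

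\begin{prop}
\begin{enumerate}
\item[(i)] If $\|f\|_{H'}\le c$ and $\|u\|_H\le2\|f\|_{H'}$, then $|g(q(u))|\le C\|f\|_{H'}|g(u)|$.
\item[(ii)] Let $0<\delta<1/2$. Let $u^*$ have second component $\delta\cos(Kx_1)$ and no other, and let $f=-\Delta u^*$. Suppose $H$ contains all modes with frequencies up to $K+1$. Then $\|g(q(u))\|_{H'}\le2\delta\|g(u)\|_{H'}$ near $u^*$. But if $\delta K\ge C$, every neighborhood of $u^*$ contains a nonsolution from which NGMRES with the $\ell^2$ norm never moves, at any depth.
\end{enumerate}
\end{prop}

\begin{proof}
As in \cite{HR26}, we have $\|q(u)\|_H\le\|f\|_{H'}$, and $w=q(u)-u$ satisfies
\[
-\Delta w+\mathbb P(u\cdot\nabla w)=-g(u),\qquad g(q(u))=\mathbb P(w\cdot\nabla q(u)).
\]

(i) The Sobolev inequalities give $|u\cdot\nabla w|\le C\|u\|_H|\Delta w|$, so $|\Delta w|\le2|g(u)|$. They also give $\|w\|_\infty\le C|\Delta w|$, and the claim follows.

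(ii) Skew-symmetry gives $\|w\|_H\le\|g(u)\|_{H'}$ and $\|g(q(u))\|_{H'}\le\|q(u)\|_\infty|w|\le\|q(u)\|_\infty\|w\|_H$. The first claim follows by continuity of $q$.

Put $L_*=-\Delta+\mathbb P\,u^*\cdot\nabla$ and $Ar=r+\mathbb P((L_*^{-1}r)\cdot\nabla u^*)$. Then $g(q(u))=(I-A)g(u)+o(|g(u)|)$ near $u^*$. The derivative $g'(u^*)=AL_*$ is invertible, because $A-I$ has norm at most $\delta$ in $H'$.

Let $\phi$ have first component $\cos x_2$ and no other. Define $\chi$ by $\mathbb P(\phi\cdot\nabla u^*)=\delta K\chi$. Then $c\le|\chi|\le C$ and $\chi\perp\phi$. For $r_\pm=\phi\pm\chi$, the field $r_\pm-L_*\phi$ has $x_1$-frequency $K$ and dual norm at most $C/K$. Hence $\|L_*^{-1}r_\pm-\phi\|_H\le C/K$, and
\[
\langle Ar_\pm,r_\pm\rangle=\pm\delta K|\chi|^2+O(1).
\]
For $\delta K$ large, $\langle g(u),g(u)-g(q(u))\rangle$ therefore takes both signs on every small level set $\{|g(u)|=t\}$ around $u^*$. These sets are connected, so the function vanishes at some $u$. There $g(q(u))\ne g(u)$ by the first claim. Every minimizer in Algorithm \ref{alg} then gives weight zero to $q(u)$, at every step.
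\end{proof}

\section{Conclusions}

For Laplace-preconditioned diffusion problems, the dual norm used in \cite{HR26,HRX26} is essentially forced. A norm that gives convergence from all initial guesses, over a mesh-independent ball of coefficients, must be uniformly equivalent to a weighted dual norm. On uniform periodic meshes with $d\ge2$, the possible weights are the $A_2$ weights. With $\ell^2$ on such meshes, NGMRES can turn a strong contraction into an iteration that stalls forever, and the depth needed to guarantee progress from almost every initial guess is asymptotic to $\log(1/h)/\arccosh(1/\kappa)$.

Several questions remain. First, Theorem \ref{thm:stall} concerns linear problems in exact arithmetic, and we do not know how long the stall survives rounding or nonlinearity. Second, Theorem \ref{thm:depth} concerns the first reduction of the residual. It does not assert that a window above the critical depth drives the residual to zero. Third, the classification uses the stationary points of NGMRES, so it does not extend directly to Anderson acceleration or full GMRES. Finally, classifying the norms for lower order perturbations, such as the Navier--Stokes Picard iteration on graded meshes, remains open.

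\end{document}
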